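\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ms}{\mathtt{M}}
\newcommand{\Bs}{\mathtt{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal E-Values for Exponential Families:\\ a Short Proof for the Simple Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gr\"unwald, Lardy, Hao, Bar-Lev and de Jong on simple e-variables for exponential family nulls. The theorem lists eight equivalent conditions. Its central assertion is that an ordering of covariance matrices makes the likelihood ratio between two distributions with matching means an optimal e-variable for the whole null. Our proof is by bisection. Halving a segment in the mean-value space splits the relevant difference of Kullback--Leibler divergences into four terms, whereas the covariance ordering supplies an upper bound that shrinks by a factor of eight. The difference therefore cannot be positive. We need no derivative formulas for divergences, no inequalities between inverse matrices and no theory of reverse information projections. As a by-product, we extend a one-dimensional criterion for the theorem's preconditions to all dimensions, which the original paper left open.
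\end{abstract}

\section{Introduction}\label{sec:intro}
The \emph{reverse information projection} (RIPr) of \citet{LiB00} was developed for estimating mixture densities. It has since become a basic tool in testing with \emph{e-variables}, measures of evidence that remain valid when the decision to collect more data depends on the data already seen; see \citet{RamdasW25} for an introduction. The link is due to \citet{GHK24} and was extended by \citet{LRR25}: the optimal e-variable is the likelihood ratio between the alternative and its RIPr onto the convex hull of the null.

This projection is usually hard to find. Sometimes, however, it is a single element of the null, and the resulting e-variable is then called \emph{simple}. For exponential family nulls, \citet[Theorem~1]{GLHBJ24} gave a covariance condition under which this happens, covering linear regression and several $k$-sample tests. \citet{HaoG24} build on their theorem, and we are not aware of a second proof of it in the e-value literature. In this paper we prove it in full by a more elementary argument.

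Below we recall the notion of an optimal e-variable (Section~\ref{sec:evars}), describe the argument and its relation to earlier work (Section~\ref{sec:overview}), and set up notation (Sections~\ref{sec:setting} and~\ref{sec:alt}).

\subsection{E-variables}\label{sec:evars}
Let $\cP$ be a set of distributions for data $U$. A statistic $S=S(U)\geq 0$ is an \emph{e-variable} for $\cP$ if $\E_P[S]\leq 1$ for every $P\in\cP$. Rejecting $\cP$ when $S\geq 1/\alpha$ then gives a test of level $\alpha$. An e-variable is \emph{growth-rate optimal} (GRO) against an alternative $Q$ if no e-variable for $\cP$ has a larger value of $\E_Q[\log S]$. We write $D(Q\|P)$ for the Kullback--Leibler (KL) divergence.

\subsection{Main Result and Overview}\label{sec:overview}
Let $\cP=\{P_\mu\}$ be an exponential family, indexed by the mean of its sufficient statistic. Tilting the alternative $Q$ by the same statistic gives a second family $\cQ=\{Q_\mu\}$. Under conditions on the parameter spaces, Theorem~\ref{thm:main} says that all ratios $q_\mu/p_\mu$ are GRO e-variables exactly when the covariance matrix of $P_\mu$ dominates that of $Q_\mu$ at every $\mu$.

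The difficulty is to pass from this infinitesimal condition to the global inequality
\[
g(m;\mu):=D(P_m\|P_\mu)-D(Q_m\|Q_\mu)\leq 0 .
\]
\citet[Section~5]{GLHBJ24} do so in stages. They compute the gradient and Hessian of the KL divergence by convex duality, and use that matrix inversion reverses the Loewner order. They then analyze a differential inequality along a segment, and integrate once more. Optimality is taken from the RIPr theorem of \citet{GHK24}.

We use instead that, for the midpoint $c$ of $m$ and $\mu$,
\[
g(m;\mu)=g(m;c)+2g(c;\mu)+g(\mu;c).
\]
The covariance condition easily gives $g(m;\mu)\leq C\|m-\mu\|^3$ along any segment. Inserting this bound on the right replaces $C$ by $4C/8$. Repeating the step gives $g\leq 0$.

The functions $f$ and $g$ below come from \citet{GLHBJ24}, and our implications $(3)\Rightarrow(4)\Rightarrow(5)$ and $(7)\Rightarrow(1)$ are theirs in substance. What we add is the route from statements 1 and 2 to statement 3, which is where most of their work lies. Its ingredients have precedents. The midpoint identity is an instance of the three-point identity of \citet{ChenT93}, and \citet{Dymetman26} develops much of exponential family theory from a single KL identity. Subdividing a segment to turn local inequalities into global ones is familiar in mechanism design \citep{Carroll12}. Playing a cubic error against four pieces recalls Goursat's proof of Cauchy's theorem. Finally, statements 1--4 have counterparts in optimization, under the names of relative smoothness \citep{BBT17,LFN18} and its dual forms \citep{MPTD21,LTP23}. That theory would shorten the original proof, but would retain its Hessian formulas and matrix inversion.

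Section~\ref{sec:local} contains the one Taylor expansion we need. Section~\ref{sec:main} states the theorem and a criterion for its preconditions, and Section~\ref{sec:examples} gives two examples. The proof is in Section~\ref{sec:proof}; it uses nothing from Sections~\ref{sec:simplify} and~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

\subsection{Formal Setting}\label{sec:setting}
The null $\cP$ is a regular $d$-dimensional exponential family with sufficient statistic $X=t(U)\in\R^d$. Densities are taken relative to a measure $\nu$ for which those of $\cP$ are positive. The mean-value space is $\Ms_p$. For $\mu\in\Ms_p$, the member under which $X$ has mean $\mu$ is $P_\mu$, with density $p_\mu$, and $\Sigma_p(\mu)$ is the covariance matrix of $X$ under $P_\mu$. Any $P_\mu$ can serve as the carrier of the family, whose members are then the $P_{\beta;\mu}$ with densities
\begin{equation}\label{eq:tilt}
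p_{\beta;\mu}=\frac{e^{\beta^TX}\,p_\mu}{Z_p(\beta;\mu)},\qquad Z_p(\beta;\mu):=\E_{P_\mu}\bigl[e^{\beta^TX}\bigr].
\end{equation}
Here $\beta$ ranges over the canonical space $\Bs_{p;\mu}:=\{\beta:Z_p(\beta;\mu)<\infty\}$, which is open by regularity. We let $\beta_p(m;\mu)$ be the $\beta$ for which $P_{\beta;\mu}=P_m$, so that $\beta_p(\mu;\mu)=0$.

We use the following textbook facts \citep{BN78,Brown86}. The set $\Ms_p$ is open, and $\beta_p(m;\mu)$ and $D(P_m\|P_\mu)$ are smooth in $(m,\mu)$. The cumulant generating function $\log Z_p(\beta;\mu)$ is smooth in $(\beta,\mu)$ on a neighborhood of $\{0\}\times\Ms_p$. At $\beta=0$ it has value $0$, gradient $\mu$ and Hessian $\Sigma_p(\mu)$.

\subsection{The Family Generated by the Alternative}\label{sec:alt}
Our standing assumptions on $Q$ are those made, explicitly or implicitly, by \citet{GLHBJ24}. It has a density $q$ relative to $\nu$. Under $Q$, the statistic $X$ has a moment generating function near $0$, a mean $\mu^*\in\Ms_p$ and a nonsingular covariance matrix. The family $\cQ$ consists of all distributions with density proportional to $e^{\beta^TX}q$. We define $Q_\mu$, $Q_{\beta;\mu}$, $Z_q$, $\Bs_{q;\mu}$, $\beta_q$ and $\Sigma_q$ as for $\cP$.

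We do not assume that $\cQ$ is regular. We let $\Ms_q$ be the set of means of the members whose parameter is interior to the canonical space, and the facts above then hold for $\cQ$ as well.\footnote{Admitting boundary members with a finite mean would not change Theorem~\ref{thm:main}, because its preconditions exclude them. If $Q_\mu$ were such a member, then $0$ would be a boundary point of $\Bs_{q;\mu}$, and this set could not contain the open neighborhood $\Bs_{p;\mu}$ of $0$.} For $\mu\in\Ms_p\cap\Ms_q$ we set
\[
S_\mu:=q_\mu(U)/p_\mu(U).
\]
For this statistic, optimality follows from validity. The argument is standard \citep{GHK24,LRR25}, and we include it for completeness.

\begin{proposition}\label{prop:gro}
Let $P_\mu\in\cP'\subseteq\cP$. If $S_\mu$ is an e-variable for $\cP'$, then it is the GRO e-variable for $\cP'$ against $Q_\mu$.
\end{proposition}
\begin{proof}
For any e-variable $T$ for $\cP'$, the inequality $\log x\leq x-1$ gives
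\[
\E_{Q_\mu}[\log(T/S_\mu)]\leq\E_{Q_\mu}[T/S_\mu]-1\leq\E_{P_\mu}[T]-1\leq 0 .
\]
The left side can vanish only if $T=S_\mu$ almost surely under $Q_\mu$.
\end{proof}

\section{Simple Local E-Variables}\label{sec:local}
We call $S_\mu$ a \emph{local} e-variable if it is an e-variable for $\{P_{\beta;\mu}:\beta\in\Bs'\}$, for some connected open neighborhood $\Bs'\subseteq\Bs_{p;\mu}\cap\Bs_{q;\mu}$ of $0$. It is a \emph{local GRO} e-variable if it is also GRO for that smaller null. The word \emph{global} refers to the full null $\cP$.

For $\beta\in\Bs_{p;\mu}\cap\Bs_{q;\mu}$, substituting \eqref{eq:tilt} gives
\begin{equation}\label{eq:f}
f(\beta;\mu):=\log\E_{P_{\beta;\mu}}[S_\mu]=\log Z_q(\beta;\mu)-\log Z_p(\beta;\mu).
\end{equation}
The two cumulant generating functions have the same value and gradient at $0$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
f(\beta;\mu)=-\tfrac12\,\beta^T\bigl(\Sigma_p(\mu)-\Sigma_q(\mu)\bigr)\beta+O(\|\beta\|^3)\qquad(\beta\to0),
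\end{equation}
uniformly for $\mu$ in compact subsets of $\Ms_p\cap\Ms_q$. Since $S_\mu$ is a local e-variable precisely when $f(\cdot\,;\mu)\leq0$ near $0$, we obtain:

\begin{proposition}\label{prop:local}
If $S_\mu$ is a local e-variable, then $\Sigma_p(\mu)-\Sigma_q(\mu)$ is positive semidefinite.
\end{proposition}

At a single mean the converse can fail. For $\cP=\{N(\mu,1):\mu\in\R\}$ and $Q$ standard exponential, both variances equal $1$ at $\mu=1$, yet $f(\beta;1)=-\log(1-\beta)-\beta-\beta^2/2>0$ for $0<\beta<1$. (Proposition~2 of \citet{GLHBJ24} is worded as an equivalence, but the proof of their theorem uses only the valid direction.) So the cubic term in \eqref{eq:taylor} matters. The bisection removes it by using the covariance condition at all means of a segment together.

\section{Simple Global E-Variables (Main Result)}\label{sec:main}
We keep the original numbering of the eight statements.

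\begin{theorem}[\citealp{GLHBJ24}]\label{thm:main}
Let $\cP$, $Q$ and $\cQ$ be as in Sections~\ref{sec:setting} and~\ref{sec:alt}. Assume that $\Ms_q$ is a convex subset of $\Ms_p$ and that $\Bs_{p;\mu}\subseteq\Bs_{q;\mu}$ for every $\mu\in\Ms_q$. Then the statements below, each understood to hold for all $m,\mu\in\Ms_q$, are equivalent.
\begin{enumerate}
\item $\Sigma_p(\mu)-\Sigma_q(\mu)$ is positive semidefinite.
\item $\bigl(\beta_p(m;\mu)-\beta_q(m;\mu)\bigr)^T(m-\mu)\leq0$.
\item $D(P_m\|P_\mu)\leq D(Q_m\|Q_\mu)$.
\item $\log Z_q(\beta;\mu)\leq\log Z_p(\beta;\mu)$ for every $\beta\in\Bs_{p;\mu}$.
\item $S_\mu$ is a global e-variable.
\item $S_\mu$ is the global GRO e-variable against $Q_\mu$.
\item $S_\mu$ is a local e-variable.
\item $S_\mu$ is a local GRO e-variable against $Q_\mu$.
\end{enumerate}
\end{theorem}

\subsection{A Simplifying Situation}\label{sec:simplify}
For $d=1$, \citet[Proposition~3]{GLHBJ24} show that statement 1 implies the preconditions when the two mean-value spaces agree, or when the canonical spaces do. They leave open whether this is so for $d>1$. It is. Recall that $\cQ$ is \emph{steep} if, on every segment from an interior point to a boundary point of its canonical space, the derivative of $\log Z_q$ along the segment tends to $+\infty$.

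\begin{proposition}\label{prop:steep}
Suppose that $\cQ$ is steep, which is the case if $\cQ$ is regular or if $\Ms_q=\Ms_p$. Then $\Ms_q$ is a convex subset of $\Ms_p$. If statement 1 holds, then also $\Bs_{p;\mu}\subseteq\Bs_{q;\mu}$ for all $\mu\in\Ms_q$, so all eight statements hold.
\end{proposition}

Equal canonical spaces make $\cQ$ regular, so both cases are covered. The proof is in Appendix~\ref{app:steep}.

\section{Examples}\label{sec:examples}
Both examples appear in \citet{GLHBJ24}. We revisit them to show what the new proof and Proposition~\ref{prop:steep} save.

\subsection{Constant Curvature: Gaussian Location}
Let $P_\mu=N(\mu,\Sigma_p)$ and $Q_\mu=N(\mu,\Sigma_q)$ with fixed positive definite matrices. Then
\[
g(m;\mu)=\tfrac12(m-\mu)^T\bigl(\Sigma_p^{-1}-\Sigma_q^{-1}\bigr)(m-\mu).
\]
The equivalence of statements 1 and 3 now says that inversion reverses the Loewner order. This fact is an input to the original proof and a consequence of ours.

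\subsection{The Linear Model}
Let $V$ be a proper subspace of $\R^n$, with orthogonal projection $\Pi$. The null says that $U$ is spherical Gaussian with mean in $V$ and unknown variance, so $X=(\|U\|^2,\Pi U)\in\R\times V$. Let $Q$ be any spherical Gaussian. Then $\cQ$ is a regular family of spherical Gaussians, and by Proposition~\ref{prop:steep} we need only check statement 1.

Take a member $N(\eta,\sigma^2I)$ of $\cQ$ and put $r=\|\eta-\Pi\eta\|^2$. The null distribution with the same mean of $X$ is $N(\Pi\eta,(\sigma^2+r/n)I)$. For $\lambda\in\R$ and $w\in V$, the variance of $\lambda\|U\|^2+w^TU$ under $N(\eta,\sigma^2I)$ is $2n\lambda^2\sigma^4+\sigma^2\|2\lambda\eta+w\|^2$. The same formula shows that its variance under the matching null distribution is larger by
\[
\frac{2\lambda^2r^2}{n}+\frac rn\,\|2\lambda\Pi\eta+w\|^2\;\geq\;0 .
\]
So the likelihood ratio of these two Gaussians is the GRO e-variable, as first shown by \citet{DeJong21}.

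\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
For $m,\mu\in\Ms_q$, recall that $g(m;\mu)=D(P_m\|P_\mu)-D(Q_m\|Q_\mu)$. Thus $g(\mu;\mu)=0$, and statement 3 reads $g\leq0$. Taking the $P_m$-expectation of $\log(p_{\beta;\mu}/p_\mu)$ in \eqref{eq:tilt} gives
\begin{equation}\label{eq:key}
D(P_m\|P_\mu)-D(P_m\|P_{\beta;\mu})=\beta^Tm-\log Z_p(\beta;\mu),
\end{equation}
and likewise for $\cQ$. We use this identity in two ways.

First, subtracting the two versions gives $f(\beta;\mu)-g(m;\mu)=D(Q_m\|Q_{\beta;\mu})-D(P_m\|P_{\beta;\mu})$. Divergences are nonnegative, so
\begin{equation}\label{eq:compare}
g(m;\mu)\leq f(\beta;\mu)\ \text{ if }P_{\beta;\mu}=P_m,
\qquad
f(\beta;\mu)\leq g(m;\mu)\ \text{ if }Q_{\beta;\mu}=Q_m .
\end{equation}

Second, \eqref{eq:key} shows that for $c\in\Ms_q$ the function $x\mapsto g(x;\mu)-g(x;c)$ is affine, with slope $\beta_p(c;\mu)-\beta_q(c;\mu)$. For $c=m$, its increment from $\mu$ to $m$ is
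\begin{equation}\label{eq:sym}
g(m;\mu)+g(\mu;m)=\bigl(\beta_p(m;\mu)-\beta_q(m;\mu)\bigr)^T(m-\mu).
\end{equation}
For $c=(m+\mu)/2$, its increments from $\mu$ to $c$ and from $c$ to $m$ are equal, which means that
\begin{equation}\label{eq:mid}
g(m;\mu)=g(m;c)+g(c;\mu)+\bigl[\,g(c;\mu)+g(\mu;c)\,\bigr].
\end{equation}

\paragraph{$(1)\Rightarrow(3)$ and $(2)\Rightarrow(3)$}
Let $K\subseteq\Ms_q$ be a closed segment. Put $k=3$ if we assume (1), and $k=2$ if we assume (2). There is a constant $C\geq0$ with
\begin{equation}\label{eq:bound}
g(m;\mu)\leq C\,\|m-\mu\|^k\qquad\text{for all }m,\mu\in K .
\end{equation}
For nearby $m$ and $\mu$, this follows from the first inequality in \eqref{eq:compare} and from \eqref{eq:taylor}, since $\beta_p(m;\mu)=O(\|m-\mu\|)$ uniformly on $K$ and the quadratic term is nonpositive under (1). For the other pairs we enlarge $C$, as $g$ is bounded on $K\times K$.

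Now apply \eqref{eq:bound} to the right side of \eqref{eq:mid}. Under (1), each of the four terms is at most $C\|m-\mu\|^3/8$. Under (2), the bracket is nonpositive by \eqref{eq:sym}, and each of the other two terms is at most $C\|m-\mu\|^2/4$. In both cases \eqref{eq:bound} holds with $C/2$ in place of $C$. Iterating, we get $g\leq0$ on $K\times K$. By convexity, any two points of $\Ms_q$ lie on such a segment.

\paragraph{$(3)\Rightarrow(2)$ and $(3)\Rightarrow(4)$}
The first implication is immediate from \eqref{eq:sym}. For the second, let $\beta\in\Bs_{p;\mu}$. This set is open and contained in $\Bs_{q;\mu}$, so $Q_{\beta;\mu}=Q_m$ for some $m\in\Ms_q$. By \eqref{eq:compare}, $f(\beta;\mu)\leq g(m;\mu)\leq0$.

\paragraph{Remaining Implications}
Equation~\eqref{eq:f} gives $(4)\Rightarrow(5)$. Proposition~\ref{prop:gro} gives $(5)\Rightarrow(6)$ and $(7)\Rightarrow(8)$. The implications $(6)\Rightarrow(7)$ and $(8)\Rightarrow(7)$ hold by definition, and Proposition~\ref{prop:local} gives $(7)\Rightarrow(1)$. \qed

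\section{Conclusion and Future Work}\label{sec:conclusion}
The theorem on simple e-variables follows from one Taylor expansion, the identity \eqref{eq:key} and a bisection. The proof also shows what each precondition is for: convexity of $\Ms_q$ keeps midpoints available, and the inclusion of canonical spaces is needed only to pass from statement 3 to statement 4.

The bisection uses the covariance ordering only on the segment between two means. It may therefore help when that ordering holds on just part of $\Ms_q$. We do not know a useful general description of the subsets of the null for which $S_\mu$ is then an e-variable.

\appendix
\section{Details for Section~\ref{sec:simplify}}\label{app:steep}
We prove Proposition~\ref{prop:steep}, using two classical facts about full, minimal exponential families \citep[Chapters~8 and~9]{BN78}. First, regular families are steep. Second, the means of the members with interior parameter lie in the interior of the closed convex support of $X$, and they fill that interior if and only if the family is steep.

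Let $\mathtt{C}_p$ and $\mathtt{C}_q$ be the closed convex supports of $X$ under $\cP$ and $\cQ$. Since the null densities are positive, $\mathtt{C}_q\subseteq\mathtt{C}_p$, and so
\[
\Ms_q\subseteq\operatorname{int}\mathtt{C}_q\subseteq\operatorname{int}\mathtt{C}_p=\Ms_p .
\]
Hence $\Ms_q=\Ms_p$ implies that $\cQ$ is steep. In turn, steepness implies that $\Ms_q=\operatorname{int}\mathtt{C}_q$ is a convex subset of $\Ms_p$.

Now let $\cQ$ be steep and assume statement 1. Our proof of $(1)\Rightarrow(3)$ evaluates $f$ only near $\beta=0$, so it does not need the inclusion of canonical spaces. Thus statement 3 holds.

Suppose that some $\beta\in\Bs_{p;\mu}$ lies outside $\Bs_{q;\mu}$. As $\Bs_{p;\mu}$ is open, we may stretch $\beta$ slightly. We may therefore assume that the segment from $0$ to $\beta$ leaves the convex set $\Bs_{q;\mu}$ at $s_0\beta$, with $0<s_0<1$. For $0<s<s_0$, let $m_s\in\Ms_q$ be the mean of $Q_{s\beta;\mu}$. Then
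\[
\beta^Tm_s-\log Z_p(\beta;\mu)\leq D(P_{m_s}\|P_\mu)\leq D(Q_{m_s}\|Q_\mu)\leq s\,\beta^T(m_s-\mu).
\]
The first inequality follows from \eqref{eq:key}, and the second is statement 3. The third follows from \eqref{eq:key} for $\cQ$ and Jensen's inequality $\log Z_q(s\beta;\mu)\geq s\beta^T\mu$. Since $1-s>1-s_0>0$, the derivative $\frac{d}{ds}\log Z_q(s\beta;\mu)=\beta^Tm_s$ stays bounded above as $s\uparrow s_0$. This contradicts steepness. \qed

\end{document}
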